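\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}

\title[Mean-square stability with unbounded memory]{Mean-square stability of multidimensional linear stochastic differential equations with unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We characterise mean-square asymptotic stability for autonomous linear It\^o systems whose drift and diffusion depend on the whole past through arbitrary finite matrix measures. No moment, sign or accessibility condition is imposed. The second moment tends to zero for every bounded continuous history if and only if two characteristic determinants have no zeros in the closed right half-plane. It is enough to test almost periodic histories. It is also enough that, at one instant, the supremum of the mean square over histories bounded by one is less than $8/\pi^2$, and this constant is optimal. This removes the accessibility hypothesis from a theorem of Appleby and Tai and extends it to equations that need not be exponentially stable. For stable equations, the worst-case decay is exponential exactly when an averaged tail of the memory decays exponentially, and it is comparable to the square of that tail when the tail is doubling. When the drift is stable, we also find the dominant growth in the supercritical case and, for irreducible kernels, decide the critical case for compactly supported histories.
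\end{abstract}
\maketitle

\section{Introduction}
For a deterministic linear equation with integrable memory, uniform asymptotic stability is decided by a characteristic determinant; see Miller \cite{Miller}, Grossman and Miller \cite{GrossmanMiller}, and Gripenberg, Londen and Staffans \cite{GLS}. This holds even though solutions need not decay exponentially. Indeed, Murakami \cite{Murakami} shows that for scalar kernels of one sign, exponential stability requires an exponential moment of the kernel. A stochastic version of this theory must also account for the variance fed back through the noise.

Appleby, Mao and Riedle \cite{AMR} do this for scalar equations with bounded delay, by reducing the mean square to a renewal equation. That reduction is also our starting point. Wang, Li and Lei \cite{WangLiLei,WangDistributed} study moment boundedness through characteristic functions. Mao and Riedle \cite{MaoRiedle} give stability conditions for stochastic Volterra equations, and Appleby \cite{ApplebyVolterra} characterises the mean square of a particular scalar equation of that type. Appleby and Lawless \cite{ApplebyLawless} identify the perturbations that preserve mean-square convergence in the scalar case with bounded delay, and they record in \cite{ApplebyLawlessLp} that the Volterra case was open.

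The result we improve is due to Appleby and Tai \cite{ApplebyTai}. They consider the $d$-dimensional equation
\begin{equation}\label{eq:AT}
dX(t)=AX(t)\,dt+\bigl(\Sigma_1X(t)+\Sigma_2X(t-\tau)\bigr)\,dB(t).
\end{equation}
Their Theorem~4.3 says that the mean square tends to zero for all histories exactly when $A$ is Hurwitz and a determinant on the symmetric matrices has no zero in the closed right half-plane. It assumes an accessibility condition, which ensures that some history excites a dominant mode and which can fail when $\Sigma_2$ is singular. Delayed drift, several delays, distributed delays, and the form of accessibility for several noises are left untreated.

The other closely related work is that of Briat \cite{Briat}. For systems on a Hilbert space in which the noise enters through a finite-dimensional space, including retarded and neutral equations, he characterises \emph{exponential} mean-square stability by the spectral radius of a positive map on symmetric matrices. For bounded delays, removing accessibility is only a short step beyond his theorem. With slowly fading memory, however, exponential stability fails, and the necessity of the spectral condition needs a different argument.

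We consider
\begin{equation}\label{eq:model}
dX(t)=\int_{[0,\infty)}\mu(ds)X(t-s)\,dt+\sum_{j=1}^m\int_{[0,\infty)}\nu_j(ds)X(t-s)\,dB_j(t),\qquad t>0,
\end{equation}
with $X=\psi$ on $(-\infty,0]$. Here $\mu,\nu_1,\ldots,\nu_m$ are arbitrary finite $\R^{d\times d}$-valued Borel measures, and $B_1,\ldots,B_m$ are independent Brownian motions.

Our main result, Theorem~\ref{thm:stability}, is that the criterion of \cite{ApplebyTai} is necessary and sufficient for mean-square convergence to zero from all bounded continuous histories of \eqref{eq:model}, with no further hypothesis. The necessity is quantitative. If the criterion fails, then at \emph{every} time the supremum of $\E|X(t)|^2$ over periodic histories bounded by one is at least $8/\pi^2$, and no larger universal constant is possible. When the criterion holds, Theorem~\ref{thm:rate} relates the worst-case decay to the tail of the memory, for exponential and for doubling rates. Corollary~\ref{cor:perturbed} extends the perturbation results of \cite{ApplebyLawless} to \eqref{eq:model}.

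The class of histories matters. Example~\ref{ex:critical} is a scalar equation that violates the criterion, although it is Lyapunov stable in mean square and every history vanishing at $-\infty$ gives a solution tending to zero in mean square. Thus the compactly supported histories used in \cite{ApplebyTai} cannot prove necessity. We use harmonic histories $e^{i\omega\theta}v$ instead, and average over $\omega$ so as to reproduce a stationary covariance.

Section~2 derives the second-moment equations. Section~3 locates the characteristic roots by positivity. Section~4 proves the stability theorem, Section~5 treats decay rates and compactly supported histories, and Section~6 contains the examples.

\section{Preliminaries and the second-moment equations}
Let $B=(B_1,\ldots,B_m)$ be a Brownian motion relative to a filtration $(\cF_t)$ satisfying the usual conditions. We write $|\cdot|$ for Euclidean and operator norms and for total variation measures, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. A hat denotes the Laplace transform. Convolutions are taken over $[0,t]$ unless stated otherwise. The constant $C$ may change from line to line.

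A \emph{history} is a map $\psi:(-\infty,0]\times\Omega\to\R^d$, measurable for the product of the Borel $\sigma$-field and $\cF_0$, such that
\[
\|\psi\|=\sup_{\theta\le0}\|\psi(\theta)\|_2<\infty .
\]
Let $\cC$ be the Banach space of deterministic continuous histories. Its \emph{almost periodic} elements are the uniform limits of real trigonometric polynomials. Apart from its value at zero, a history enters the equation through
\[
f_\psi(t)=\int_{(t,\infty)}\mu(ds)\psi(t-s),\qquad
g_{j,\psi}(t)=\int_{(t,\infty)}\nu_j(ds)\psi(t-s).
\]
We shall also need the perturbed equation
\begin{equation}\label{eq:perturbed}
\begin{split}
dX(t)&=\Bigl(f(t)+\int_{[0,\infty)}\mu(ds)X(t-s)\Bigr)dt+\sum_jY_j(t)\,dB_j(t),\\
Y_j(t)&=g_j(t)+\int_{[0,\infty)}\nu_j(ds)X(t-s).
\end{split}
\end{equation}
Here $f$ and $g_j$ are measurable in the same sense as histories, and $\|f(\cdot)\|_2$ and $\|g_j(\cdot)\|_2^2$ are locally integrable. Picard iteration gives a unique adapted solution $X(t)=X(t;\psi)$, continuous for $t\geq0$, with locally bounded second moments. Unless \eqref{eq:perturbed} is mentioned, $f=g_j=0$.

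Let $r$ solve $r'=\mu*r$ with $r(0)=I$, and put $r(t)=0$ for $t<0$. The solution without noise is $x_0=\psi$ on $(-\infty,0)$ and
\begin{equation}\label{eq:x0}
x_0(t)=r(t)\psi(0)+\bigl(r*(f+f_\psi)\bigr)(t),\qquad t\ge0.
\end{equation}
Set
\[
y_j(t)=g_j(t)+\int_{[0,\infty)}\nu_j(ds)x_0(t-s),\qquad G_j=\nu_j*r .
\]
The functions $G_j$ are locally bounded and right-continuous.

Let $S_d$ be the space of real symmetric matrices, ordered by positive semidefiniteness and complexified when transforms are taken. Define positive (that is, order-preserving) maps on $S_d$ by
\[
R(t)P=r(t)Pr(t)^{\top},\qquad \Gamma(t)P=\sum_jG_j(t)PG_j(t)^{\top},\qquad \Phi=\sum_{n\ge1}\Gamma^{*n}.
\]
The series converges locally uniformly. Finally, for $t\geq0$ put
\[
M=\E[XX^{\top}],\qquad Q=\sum_j\E[Y_jY_j^{\top}],\qquad Q_0=\sum_j\E[y_jy_j^{\top}].
\]
The following is the reduction of \cite{AMR,ApplebyTai} in our setting.

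\begin{theorem}\label{thm:Volterra}
For the solution of \eqref{eq:perturbed},
\begin{equation}\label{eq:Volterra}
M=\E[x_0x_0^{\top}]+R*Q,\qquad Q=Q_0+\Gamma*Q=Q_0+\Phi*Q_0 .
\end{equation}
\end{theorem}
\begin{proof}
The process $X-x_0$ has zero history and solves $dZ=(\mu*Z)\,dt+\sum_jY_j\,dB_j$. By the stochastic Fubini theorem and uniqueness,
\[
X(t)=x_0(t)+\sum_j\int_0^tr(t-s)Y_j(s)\,dB_j(s).
\]
Integrating against $\nu_i$ and using the same theorem gives
\[
Y_i(t)=y_i(t)+\sum_j\int_0^tG_i(t-s)Y_j(s)\,dB_j(s).
\]
Since $x_0(t)$ and $y_i(t)$ are $\cF_0$-measurable, they are orthogonal to the stochastic integrals. It\^o's isometry gives the first two equalities, and iteration gives the third.
\end{proof}

Our first spectral condition is
\begin{equation}\label{eq:drift}
\det\bigl(zI-\widehat\mu(z)\bigr)\ne0\qquad(\Re z\ge0).
\end{equation}
For a finite measure $\mu$, it is equivalent to $r\in L^1(0,\infty)$; see \cite{GrossmanMiller} and \cite[Chapter~3, Theorem~3.5]{GLS}. In that case $r'=\mu*r$ is also integrable, so
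\begin{equation}\label{eq:rsum}
\sum_{n\ge0}\sup_{n\le t\le n+1}|r(t)|<\infty .
\end{equation}
Hence $r$, $G_j$, $R$ and $\Gamma$ are bounded and integrable, and $r(t)\to0$.

\begin{lemma}\label{lem:history}
Assume \eqref{eq:drift}.
\begin{enumerate}
\item[(a)] There is a bounded function $b$ with $b(t)\to0$ such that, for every history,
$\|x_0(t)\|_2^2+|Q_0(t)|\le b(t)\|\psi\|^2$.
\item[(b)] If $\psi\in\cC$ has compact support, then $x_0\in L^2(\R)$ and $Q_0\in L^1$. For the histories $\psi_n(\theta)=\max\{1+n\theta,0\}\,x$, where $x\in\R^d$, the functions $Q_0$ converge in $L^1$ to $\Gamma(\cdot)(xx^{\top})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b_0(t)=1$ for $t<0$, and
\[
b_0(t)=|r(t)|+\int_0^t|r(t-s)|\,|\mu|((s,\infty))\,ds,\qquad t\ge0 .
\]
Then $\|x_0(t)\|_2\le b_0(t)\|\psi\|$ and $\|y_j(t)\|_2\le\|\psi\|\int b_0(t-s)\,|\nu_j|(ds)$. Both majorants are bounded and tend to zero by dominated convergence. This proves (a).

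For (b), we have $\|f_\psi\|_{L^1}\le C\|\psi\|_{L^1}$. By \eqref{eq:x0} and Young's inequality,
\[
\|x_0-r\psi(0)\|_{L^2(\R)}+\sum_j\|y_j-G_j\psi(0)\|_{L^2(0,\infty)}\le C\bigl(\|\psi\|_{L^1}+\|\psi\|_{L^2}\bigr).
\]
Both assertions follow.
\end{proof}

\section{Characteristic roots and dominant asymptotics}
Assume \eqref{eq:drift} throughout this section. Define
\[
c(z)=\det\bigl(I_{S_d}-\widehat\Gamma(z)\bigr)\quad(\Re z\ge0),\qquad K=\widehat\Gamma(0),\qquad \varrho=\spr K,
\]
where $\spr$ denotes the spectral radius. For \eqref{eq:AT}, $c$ is the determinant $c_s$ of \cite{ApplebyTai}. Our second spectral condition is
\begin{equation}\label{eq:noise}
c(z)\ne0\qquad(\Re z\ge0).
\end{equation}
We use the Perron--Frobenius theorem for cones \cite[Chapter~1, Theorem~3.2]{BermanPlemmons}: the spectral radius of a positive map on $S_d$ is an eigenvalue with a nonzero positive semidefinite eigenvector.

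\begin{lemma}\label{lem:roots}
Condition \eqref{eq:noise} holds if and only if $\varrho<1$, and then $\Phi\in L^1$. The function $c$ has a zero with positive real part if and only if $\varrho>1$. In that case there is $\lambda>0$ such that $c(\lambda)=0$ and $\spr\widehat\Gamma(z)<1$ for $\Re z>\lambda$.
\end{lemma}
\begin{proof}
Since $-|P|I\le P\le|P|I$ for $P\in S_d$, the norm of a positive map $T$ is comparable to $\tr T(I)$, which is linear in $T$. Thus, for $\Re z\ge s\ge0$ and $n\ge1$,
\begin{equation}\label{eq:domination}
|\widehat\Gamma(z)^n|\le\int_0^\infty e^{-st}|\Gamma^{*n}(t)|\,dt\le C\tr\bigl(\widehat\Gamma(s)^n(I)\bigr).
\end{equation}
Writing $\varrho(s)=\spr\widehat\Gamma(s)$, we obtain $\spr\widehat\Gamma(z)\le\varrho(s)$. In particular $\varrho(s)$ is nonincreasing. It is also continuous and tends to zero as $s\to\infty$.

By the Perron--Frobenius theorem, $\varrho(s)=1$ implies $c(s)=0$. This cannot happen on an interval, because $c$ is analytic for $\Re z>0$ and tends to one at infinity. So if $\varrho\ge1$ there is exactly one $\lambda\geq0$ with $\varrho(\lambda)=1$, and it is positive exactly when $\varrho>1$. The statements about zeros follow. If $\varrho<1$, summing \eqref{eq:domination} with $s=0$ gives $\Phi\in L^1$.
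\end{proof}

\begin{theorem}[Dominant growth]\label{thm:growth}
Assume \eqref{eq:drift} and $\varrho>1$. Let $z_1=\lambda,z_2,\ldots,z_N$ be the zeros of $c$ with real part $\lambda$. Let $m_*$ be the order of the pole of $(I_{S_d}-\widehat\Gamma)^{-1}$ at $\lambda$. Then the limits
\[
C_k=\lim_{z\to z_k}(z-z_k)^{m_*}\bigl(I_{S_d}-\widehat\Gamma(z)\bigr)^{-1}
\]
exist. For every $\psi\in\cC$, as $t\to\infty$,
\begin{equation}\label{eq:growth}
M(t)=t^{m_*-1}e^{\lambda t}\bigl(F_\psi(t)+O(1/t)\bigr),\quad
F_\psi(t)=\sum_{k=1}^Ne^{(z_k-\lambda)t}\widehat R(z_k)C_k\widehat Q_0(z_k).
\end{equation}
The histories with $F_\psi\equiv0$ form a closed linear subspace of $\cC$, and some compactly supported history lies outside it.
\end{theorem}
\begin{proof}
By the Riemann--Lebesgue lemma, $c$ has finitely many zeros in each half-plane $\Re z\ge\beta>0$. Choose $\beta\in(0,\lambda)$ so that these are $z_1,\ldots,z_N$. Summing \eqref{eq:domination} gives
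\[
\bigl|(I_{S_d}-\widehat\Gamma(z_k+\varepsilon))^{-1}\bigr|\le C\bigl|(I_{S_d}-\widehat\Gamma(\lambda+\varepsilon))^{-1}\bigr|,\qquad\varepsilon>0.
\]
Hence no pole on the line $\Re z=\lambda$ has order greater than $m_*$.

For $\Re z>\lambda$, the continuous function $R*Q$ has the absolutely convergent transform $\widehat R(I_{S_d}-\widehat\Gamma)^{-1}\widehat Q_0$. Since $R$ and $Q_0$ are bounded, their transforms are square integrable on vertical lines in $\Re z>0$. They also tend to zero as $|\Im z|\to\infty$, uniformly for $\Re z\geq\beta$. We may therefore invert the transform and move the contour to $\Re z=\beta$, where the integral is $O(e^{\beta t})$. As $x_0$ is bounded, the residues give \eqref{eq:growth}.

The function $F_\psi$ is almost periodic and its distance from the positive semidefinite cone tends to zero. It therefore takes values in that cone. Consequently it vanishes identically exactly when the trace of its mean,
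\[
\tr\bigl(\widehat R(\lambda)C_1\widehat Q_0(\lambda)\bigr),
\]
is zero. This is a continuous nonnegative quadratic form in $\psi$, so its zero set is a closed subspace.

The map $C_1$ is nonzero and positive, and $C_1=C_1\widehat\Gamma(\lambda)$. Choose $x$ with $C_1(xx^{\top})\ne0$. Along the histories $\psi_n$ of Lemma~\ref{lem:history}, the quadratic form tends to $\tr(\widehat R(\lambda)C_1(xx^{\top}))$. This is positive because $r$ is invertible near $t=0$.
\end{proof}

\begin{remark}[Generic non-cancellation]
Theorems~3.4 and~4.2 of \cite{ApplebyTai} concern \eqref{eq:AT} when the largest real part $\alpha_d$ of a characteristic root exceeds $\alpha_A$, twice the spectral abscissa of $A$. If $\alpha_A<2\gamma<\alpha_d$, then Theorem~\ref{thm:growth} applies to $e^{-\gamma t}X(t)$. Thus the leading coefficient map in \cite[Theorem~4.2]{ApplebyTai} is never identically zero, and its zero set is a linear subspace.
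\end{remark}

\section{Harmonic histories and stability}
We now drop the standing assumption \eqref{eq:drift}. Put $q_t(\psi)=\E|X(t;\psi)|^2$ and
\[
\xi(t)=\sup\{q_t(\psi):\psi\in\cC,\ \|\psi\|\le1\}.
\]
Let $\eta(t)\geq\xi(t)$ be the same supremum over all histories with $\|\psi\|\leq1$, on all filtered probability spaces. Both are finite by Theorem~\ref{thm:Volterra}.

Solutions with complex histories are defined by linearity. For these we put $M=\Re\,\E[XX^*]$, and similarly for $Q$ and $Q_0$. Each of these is the sum of the corresponding quantities for $\Re\psi$ and $\Im\psi$, so \eqref{eq:Volterra} remains valid. For $\omega\in\R$ and $v\in\C^d$ write $e_{\omega,v}(\theta)=e^{i\omega\theta}v$. By dominated convergence, $q_t(e_{\omega,v})$ is continuous in $(\omega,v)$.

The next lemma takes the place of accessibility. Its proof is suggested by the classical spectral representation of a stationary covariance.

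\begin{lemma}[Excitation by harmonic histories]\label{lem:harmonic}
Suppose that \eqref{eq:drift} fails, or that \eqref{eq:drift} holds and \eqref{eq:noise} fails. Then there is a probability measure $\Lambda$ on $\R\times\{v\in\C^d:|v|=1\}$ such that
\begin{equation}\label{eq:harmonic}
\int q_t(e_{\omega,v})\,\Lambda(d\omega,dv)\ge1\qquad\text{for every }t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $\widehat\mu(z)v=zv$, where $\Re z\ge0$ and $|v|=1$. The bounded history $\psi(\theta)=e^{z\theta}v$ has $x_0(t)=e^{zt}v$. Let $\Lambda_0$ be the Cauchy distribution with centre $\Im z$ and scale $\Re z$, interpreted as a point mass if $\Re z=0$. Then $e^{z\theta}=\int e^{i\omega\theta}\Lambda_0(d\omega)$ for $\theta\le0$. By \eqref{eq:x0} and Fubini's theorem,
\[
e^{zt}v=\int x_0(t;e_{\omega,v})\,\Lambda_0(d\omega).
\]
Since $q_t\ge|x_0(t)|^2$, Jensen's inequality gives \eqref{eq:harmonic} for $\Lambda=\Lambda_0\otimes\delta_v$.

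In the second case $\varrho\ge1$ by Lemma~\ref{lem:roots}. Hence there is a nonzero $P\ge0$ with $KP\ge P$. Write $P=\sum_lp_lp_l^{\top}$ with $p_l\ne0$, and put $v_l(\omega)=\widehat r(i\omega)p_l$. These vectors are nonzero, since $\widehat r(z)=(zI-\widehat\mu(z))^{-1}$. For the history $e_{\omega,v_l(\omega)}$ we have
\[
x_0(t)=\int_{-\infty}^0r(t-s)p_le^{i\omega s}\,ds,\qquad
y_j(t)=\int_{-\infty}^0G_j(t-s)p_le^{i\omega s}\,ds .
\]
Indeed, the first integral equals the history for $t\le0$. It solves the deterministic equation for $t>0$ by Fubini's theorem, because $r,r'\in L^1$. The second formula follows by integrating against $\nu_j$.

Let $M^\circ$, $Q^\circ$ and $Q_0^\circ$ be obtained from $M$, $Q$ and $Q_0$ for these histories by summing over $l$ and integrating with respect to $d\omega/2\pi$. Plancherel's theorem gives $Q_0^\circ(t)=\int_t^\infty\Gamma(s)P\,ds$, and gives the analogous formula with $R$ for the term involving $x_0$. All terms in \eqref{eq:Volterra} are positive semidefinite, so Tonelli's theorem yields
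\[
Q^\circ=Q_0^\circ+\Phi*Q_0^\circ=Q_0^\circ+\Gamma*Q^\circ,\qquad M^\circ(t)=\int_t^\infty R(s)P\,ds+(R*Q^\circ)(t).
\]
The first equation can be written as
\[
Q^\circ-P=(KP-P)+\Gamma*(Q^\circ-P).
\]
Since $\Phi$ is positive, $Q^\circ\ge P$. Therefore, by Plancherel's theorem again,
\[
\frac1{2\pi}\sum_l\int_\R q_t(e_{\omega,v_l(\omega)})\,d\omega
\ge\tr\int_0^\infty R(s)P\,ds=\frac1{2\pi}\sum_l\int_\R|v_l(\omega)|^2\,d\omega .
\]
The right-hand side is finite and positive. Normalise the measure $|v_l(\omega)|^2d\omega$ on pairs $(l,\omega)$, and let $\Lambda$ be its image under $(l,\omega)\mapsto(\omega,v_l(\omega)/|v_l(\omega)|)$.
\end{proof}

\begin{theorem}[Mean-square asymptotic stability]\label{thm:stability}
Let $\mu,\nu_1,\ldots,\nu_m$ be arbitrary finite matrix measures on $[0,\infty)$. The following statements about \eqref{eq:model} are equivalent.
\begin{enumerate}
\item[(a)] Conditions \eqref{eq:drift} and \eqref{eq:noise} hold; equivalently, \eqref{eq:drift} holds and $\varrho<1$.
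\item[(b)] The function $\eta$ is bounded and $\eta(t)\to0$ as $t\to\infty$.
\item[(c)] $\E|X(t;\psi)|^2\to0$ for every $\psi\in\cC$.
\item[(d)] $\E|X(t;\psi)|^2\to0$ for every almost periodic $\psi\in\cC$.
\item[(e)] For at least one $T\ge0$,
\[
\sup\bigl\{\E|X(T;\psi)|^2:\psi\in\cC\text{ periodic},\ \|\psi\|\le1\bigr\}<\frac8{\pi^2}.
\]
\end{enumerate}
The constant $8/\pi^2$ cannot be replaced by a larger universal constant, even if the supremum in \textup{(e)} is replaced by $\xi(T)$.
\end{theorem}
\begin{proof}
Assume (a). By Lemma~\ref{lem:roots}, $R+R*\Phi$ is integrable. Theorem~\ref{thm:Volterra} and Lemma~\ref{lem:history} give
\[
\eta\le b+C\,|R+R*\Phi|*b ,
\]
and (b) follows by dominated convergence. Clearly (b) implies (c), (d) and (e).

Assume (d). The maps $\psi\mapsto X(n;\psi)$, $n\in\mathbb N$, are bounded linear operators from the Banach space of almost periodic histories to $L^2(\Omega;\R^d)$. They converge strongly to zero, so they are uniformly bounded by the Banach--Steinhaus theorem. Hence $q_n(e_{\omega,v})$ is bounded uniformly in $n$, $\omega$ and unit vectors $v$, and it tends to zero for each $(\omega,v)$. By dominated convergence, no probability measure satisfies \eqref{eq:harmonic}. Lemma~\ref{lem:harmonic} now gives (a).

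Assume (e), and let $S$ denote the supremum there. Fix $\omega$ and a unit vector $v=v_1+iv_2$, with $v_1,v_2$ real. Multiplying $v$ by a number of modulus one does not change $q_T(e_{\omega,v})$, so we may assume that $v^{\top}v$ is real. Then $v_1\perp v_2$. Let $\chi$ be a continuous even $2\pi$-periodic real function with $|\chi|\le1$, and put $\kappa=\pi^{-1}\int_0^{2\pi}\chi(\phi)\cos\phi\,d\phi$. The histories
\[
\psi_\phi(\theta)=\chi(\omega\theta+\phi)\,v_1-\chi(\omega\theta+\phi-\pi/2)\,v_2
\]
are periodic and depend continuously on $\phi$ in $\cC$. By orthogonality, $\|\psi_\phi\|\le1$. Moreover,
\[
\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\psi_\phi\,d\phi=\frac\kappa2\,e_{\omega,v}.
\]
Thus the Fourier coefficients of index $\pm1$ of the $L^2(\Omega)$-valued function $\phi\mapsto X(T;\psi_\phi)$ are $(\kappa/2)X(T;e_{\omega,v})$ and its conjugate. Bessel's inequality gives
\[
S\ge\frac1{2\pi}\int_0^{2\pi}q_T(\psi_\phi)\,d\phi\ge\frac{\kappa^2}2\,q_T(e_{\omega,v}).
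\]
Letting $\chi$ approach the sign of the cosine makes $\kappa\to4/\pi$. Hence $q_T(e_{\omega,v})\le\pi^2S/8<1$ for all $\omega$ and all unit $v$. Lemma~\ref{lem:harmonic} again gives (a).

The last assertion is proved in Example~\ref{ex:sharp}.
\end{proof}

\begin{corollary}\label{cor:AT}
For arbitrary $A$, $\Sigma_1$ and $\Sigma_2$, the solution of \eqref{eq:AT} tends to zero in mean square for every continuous history if and only if $A$ is Hurwitz and $c(z)\ne0$ for $\Re z\ge0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:stability} with $m=1$, $\mu=A\delta_0$ and $\nu_1=\Sigma_1\delta_0+\Sigma_2\delta_\tau$.
\end{proof}

We turn to \eqref{eq:perturbed}. Following \cite{ApplebyLawless}, we measure the perturbations by interval averages and filter $f$ through an exponential. Put
\begin{equation}\label{eq:w}
w(t)=\sup_{0\le\ell\le1}\Bigl\|\int_t^{t+\ell}f(s)\,ds\Bigr\|_2+\Bigl(\sum_j\int_t^{t+1}\|g_j(s)\|_2^2\,ds\Bigr)^{1/2}
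\end{equation}
and $\widetilde f(t)=\int_0^te^{-(t-s)}f(s)\,ds$.

\begin{lemma}\label{lem:forced}
Assume \eqref{eq:drift} and \eqref{eq:noise}. The solution of \eqref{eq:perturbed} with zero history satisfies $\sup_t\|X(t)\|_2\le C\sup_tw(t)$, where $C$ depends only on the measures. If $w(t)\to0$, then $\|X(t)\|_2\to0$.
\end{lemma}
\begin{proof}
Integration by parts gives $\|\widetilde f(n+\ell)\|_2\le e^{-\ell}\|\widetilde f(n)\|_2+2w(n)$ for $0\le\ell\le1$. Since $\widetilde f'=f-\widetilde f$, variation of constants gives
\begin{equation}\label{eq:filter}
x_0=r*f=\widetilde f+r*(\widetilde f+\mu*\widetilde f).
\end{equation}
Thus $\|x_0(t)\|_2^2$ and $\int_t^{t+1}|Q_0|$ are at most $C\sup w^2$, and they tend to zero if $w$ does. Since $\Phi\in L^1$, the same is true of $\int_t^{t+1}|Q|$. By \eqref{eq:rsum}, it is also true of $|(R*Q)(t)|$.
\end{proof}

\begin{corollary}[Perturbed equations]\label{cor:perturbed}
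Let $f$ and $g_j$ be deterministic.
\begin{enumerate}
\item[(a)] The solution of \eqref{eq:perturbed} tends to zero in mean square for every $\psi\in\cC$ if and only if \eqref{eq:drift} and \eqref{eq:noise} hold and $w(t)\to0$.
\item[(b)] Assume \eqref{eq:drift} and \eqref{eq:noise}, and let $\psi\in\cC$ have compact support. Then $\E|X|^2\in L^1(0,\infty)$ if and only if $\widetilde f,g_1,\ldots,g_m\in L^2(0,\infty)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $D(t)=\int_{[0,\infty)}\mu(ds)X(t-s)$ and $D_j=Y_j-g_j$.

(a) Sufficiency follows from linearity, Theorem~\ref{thm:stability} and Lemma~\ref{lem:forced}. Conversely, subtracting the solution with zero history gives statement (c) of Theorem~\ref{thm:stability}. Also $D(t)$ and $D_j(t)$ tend to zero in mean square, by dominated convergence. Integrating \eqref{eq:perturbed} therefore shows that
\[
\int_t^{t+\ell}f(s)\,ds+\sum_j\int_t^{t+\ell}g_j(s)\,dB_j(s)\longrightarrow0
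\]
in mean square, uniformly for $0\le\ell\le1$. The terms are orthogonal, so $w(t)\to0$.

(b) If $\widetilde f,g_j\in L^2$, then \eqref{eq:filter} and Lemma~\ref{lem:history} give $x_0\in L^2$ and $Q_0\in L^1$. Hence $M\in L^1$. Conversely, if $M\in L^1$, then $X$, $D$ and $D_j$ belong to $L^2((0,\infty)\times\Omega)$. So does the right-hand side of
\begin{multline*}
\widetilde f(t)+\sum_j\int_0^te^{s-t}g_j(s)\,dB_j(s)=X(t)-e^{-t}\psi(0)\\
-\int_0^te^{s-t}(X+D)(s)\,ds-\sum_j\int_0^te^{s-t}D_j(s)\,dB_j(s).
\end{multline*}
The squared norm of the left-hand side in that space is $\|\widetilde f\|_{L^2}^2+\frac12\sum_j\|g_j\|_{L^2}^2$.
\end{proof}

\section{Rates of decay and the critical case}
Let $p(\psi)$ be the value of $w(0)$ in \eqref{eq:w} for $f=f_\psi$ and $g_j=g_{j,\psi}$. This is a seminorm, and $p(\psi)\le C\|\psi\|$. Define the \emph{averaged tail} of the memory by
\[
h(L)=\sup\{p(\psi):\psi\in\cC,\ \|\psi\|\le1,\ \psi=0\text{ on }[-L,0]\},\qquad L>0,
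\]
and put $h(0)=1+\sup_{L>0}h(L)$. This nonincreasing function is defined by the measures alone. If $V(L)=(|\mu|+\sum_j|\nu_j|)((L,\infty))$, then $h(L)\le V(L)\to0$. If each entry of each measure has one sign on some half-line, then for large $L$
\begin{equation}\label{eq:tails}
C^{-1}V(L+2)\le h(L)\le V(L).
\end{equation}
For the lower bound, test on coordinate vectors multiplied by a nonnegative cutoff equal to one on $(-\infty,-L-1]$.

To pass from deterministic to random histories we use the little Grothendieck theorem \cite[Section~5]{Pisier}. It states that for a bounded nonnegative quadratic form $q$ on the real space $C(J)$, with $J$ compact, there is a probability measure $\kappa$ on $J$ such that
\[
q(\phi)\le\frac\pi2\,\|q\|\int_J\phi^2\,d\kappa\qquad(\phi\in C(J)).
\]

\begin{lemma}\label{lem:random}
We have $\eta\le C\xi$. If $L\geq0$ and a history $\psi$ vanishes on $(-L,0]$, then $p(\psi)\le Ch(L)\|\psi\|$.
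\end{lemma}
\begin{proof}
The second assertion is immediate for $L=0$, so let $L>0$. Let $q$ be one of the following quadratic forms on $\cC$:
\[
q_t(\psi),\qquad\Bigl|\int_0^\ell f_\psi(s)\,ds\Bigr|^2,\qquad\sum_j\int_0^1|g_{j,\psi}(s)|^2\,ds .
\]
Put $U=(-\infty,0]$ and $N=\xi(t)$ in the first case. Put $U=(-\infty,-L)$ and $N=h(L)^2$ in the other two.

Suppose that $\psi$ is random, with continuous paths supported in a fixed compact subset of $U$. The second moment to be estimated is then the expectation of $q$ evaluated on the paths of $\psi$; for $q_t$ this follows from \eqref{eq:Volterra}. Choose a continuous cutoff $0\le\chi\le1$, equal to one on that subset, with compact support $J\subset U$. For each coordinate vector $e_i$, the form $\phi\mapsto q(\chi\phi e_i)$ on $C(J)$ has norm at most $N$. Applying the quoted theorem, taking expectations and summing over coordinates, we bound the second moment by $\frac\pi2d^2N\|\psi\|^2$.

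For a general $\psi$, mollification and cutoff give histories $\psi_n$ of this kind with $\|\psi_n\|\le\|\psi\|$, $\psi_n(0)=\psi(0)$, and $\psi_n\to\psi$ in $L^2([-T,0]\times\Omega)$ for every $T$. By Minkowski's inequality and dominated convergence, $f_{\psi_n}\to f_\psi$ and $g_{j,\psi_n}\to g_{j,\psi}$ in $L^2([0,T]\times\Omega)$. Theorem~\ref{thm:Volterra} then gives $X(t;\psi_n)\to X(t;\psi)$ in mean square, so all the bounds pass to the limit.
\end{proof}

A positive nonincreasing function $\phi$ is \emph{doubling} if $\phi(t)/\phi(2t)$ is bounded. Negative powers of $1+t$ and of $\log(2+t)$ are examples. Part (a) of the next theorem is a stochastic, multidimensional counterpart of Murakami's theorem.

\begin{theorem}[Rate of decay]\label{thm:rate}
Assume \eqref{eq:drift} and \eqref{eq:noise}. Then $\xi\le\eta\le C\xi$, and the following hold.
\begin{enumerate}
\item[(a)] $\xi$ decays exponentially if and only if $h$ does.
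\item[(b)] If $\phi$ is doubling, then $\xi=O(\phi^2)$ if and only if $h=O(\phi)$.
\item[(c)] If $h$ is doubling, then $C^{-1}h(t)^2\le\xi(t)\le Ch(t)^2$ for all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $a(t)=\sup_{s\ge t}\eta(s)^{1/2}$, which tends to zero by Theorem~\ref{thm:stability}. The segment $X_s(\theta)=X(s+\theta)$ is a history for the equation restarted at time $s$, and $\|X_s\|\le a(0)\|\psi\|$. Hence $\eta(s+t)\le a(0)^2\eta(t)$. Together with Lemma~\ref{lem:random}, this shows that $a^2$, $\eta$ and $\xi$ are comparable.

We need two estimates. First, if $\psi$ vanishes on $(-L,0]$, then
\begin{equation}\label{eq:remote}
\|X(t;\psi)\|_2\le C\min\{a(t),h(L)\}\|\psi\| .
\end{equation}
Only the bound by $h(L)$ with $L>0$ needs proof. In that case $X$ solves \eqref{eq:perturbed} with zero history, $f=f_\psi$ and $g_j=g_{j,\psi}$. The corresponding $w(t)$ is $p$ evaluated at $\psi$ shifted a distance $t$ into the past and extended by zero. Lemmas~\ref{lem:random} and~\ref{lem:forced} give the bound.

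Secondly, every solution of \eqref{eq:model} satisfies
\begin{equation}\label{eq:impulse}
p(X_t)\le C\sup_{t\le s\le t+1}\|X(s)\|_2 .
\end{equation}
To see this, integrate \eqref{eq:model} over $[t,t+\ell]$, where $0\le\ell\le1$. The values of $X$ before time $t$ contribute the orthogonal sum
\[
\int_0^\ell f_{X_t}(s)\,ds+\sum_j\int_0^\ell g_{j,X_t}(s)\,dB_j(t+s).
\]
All other terms are bounded in $L^2(\Omega)$ by the right-hand side of \eqref{eq:impulse}.

Now let $L>0$ and $0=s_0<s_1<\dots<s_n=t$. We claim that
\begin{equation}\label{eq:partition}
u(t+L)\le C\Bigl(v(t)+\sum_{i=0}^{n-1}\min\{u(L),v(s_i)\}\,u(t-s_{i+1})\Bigr)
\end{equation}
both for $(u,v)=(a,h)$ and for $(u,v)=(h,a)$, with $C$ independent of $L$ and the partition.

For the first pair, let $\|\psi\|\le1$. Split $X_t$ into its restrictions to $(-\infty,-t]$ and to the intervals $(-s_{i+1},-s_i]$. These histories have norms at most $1$ and $a(t-s_{i+1})$, respectively. Restart the equation at time $t$ and apply \eqref{eq:remote} to each of them at times at least $L$. This gives \eqref{eq:partition}.

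For the second pair, let $\psi\in\cC$ vanish on $[-t-L,0]$, with $\|\psi\|\le1$. Let $X$ be the solution with history $\theta\mapsto\psi(\theta-t)$, which vanishes on $[-L,0]$. Then
\[
\psi=X_t-\sum_{i=0}^{n-1}X_t\mathbf 1_{(s_i-t,\,s_{i+1}-t]} .
\]
By \eqref{eq:impulse}, $p(X_t)\le Ca(t)$. By \eqref{eq:remote}, the $i$th summand has norm at most $C\min\{a(s_i),h(L)\}$, and it vanishes on $(s_{i+1}-t,0]$. Applying $p$ and Lemma~\ref{lem:random} proves the claim.

In both cases $u$ is bounded and tends to zero. To prove (a), suppose that $v(t)=O(e^{-2\gamma_0t})$ for some $\gamma_0>0$. With $C$ as in \eqref{eq:partition}, dominated convergence gives an integer $L\ge1$ such that
\[
C\sum_{i\ge0}\min\{u(L),v(i)\}e^{\gamma_0i}\le\tfrac14 .
\]
Choose $\gamma\in(0,\gamma_0]$ with $e^{\gamma(L+1)}\le2$, and put $u_n=e^{\gamma n}u(n)$. Taking $s_i=i$ in \eqref{eq:partition} gives $u_{n+L}\le C'+\frac12\max_{k<n}u_k$ for $n\geq1$. Hence $(u_n)$ is bounded, and $u$ decays exponentially.

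Next, the partition $0,L,2L$ gives
\begin{equation}\label{eq:three}
u(3L)\le C\bigl(v(L)+u(L)^2\bigr).
\end{equation}
Suppose that $v=O(\phi)$ with $\phi$ doubling. For all large $L$,
\[
\frac{u(3L)}{\phi(3L)}\le C'+\frac12\,\frac{u(L)}{\phi(L)} .
\]
Iteration gives $u=O(\phi)$, proving (b).

If $h$ is doubling, (b) gives the upper bound in (c). By \eqref{eq:three} we also have $h(L)\le Ch(3L)\le C'(a(L)+h(L)^2)$. Since $h(L)\to0$, this gives the lower bound.
\end{proof}

We now ask what remains of Theorem~\ref{thm:stability} when only compactly supported histories are tested. Under \eqref{eq:drift}, put
\[
\mathfrak m=\sum_j\int_0^\infty t\,|G_j(t)|^2\,dt\in[0,\infty],\qquad \overline\Gamma(t)=\int_t^\infty\Gamma(s)\,ds .
\]
The kernel is \emph{irreducible} if no nonzero proper subspace of $\C^d$ is invariant under all the matrices $G_j(t)$. This always holds when $d=1$. The proof of part (b) below combines an equality argument of the kind used by Evans and H\o egh-Krohn \cite{Evans} with Feller's approach to the renewal theorem \cite[Chapter~XI]{Feller}.

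\begin{theorem}[Compactly supported histories]\label{thm:critical}
Assume \eqref{eq:drift}, and consider the property that $\E|X(t;\psi)|^2\to0$ for every compactly supported $\psi\in\cC$.
\begin{enumerate}
\item[(a)] If $\mathfrak m<\infty$, it holds if and only if $\varrho<1$.
\item[(b)] If $\mathfrak m=\infty$ and the kernel is irreducible, it holds if and only if $\varrho\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:growth} and~\ref{thm:stability}, only the case $\varrho=1$ remains. Choose a nonzero $P\ge0$ with $KP=P$.

(a) Choose compactly supported histories $\psi_1,\ldots,\psi_n$ so that the ranges of the corresponding matrices $\widehat Q_{0,i}(1)$ span a subspace $E$ of the largest possible dimension. Then $E$ contains the range of $\widehat Q_0(1)$ for every compactly supported history. By Lemma~\ref{lem:history}(b), it contains the range of $\widehat\Gamma(1)(xx^{\top})$ for every $x$, and hence the range of every $G_j(t)$. The matrix $Z=\int_0^\infty\overline\Gamma(t)P\,dt$ is finite because $\mathfrak m<\infty$, and its range lies in $E$. Therefore
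\[
Z\le C\sum_i\widehat Q_{0,i}(1)\le C\sum_i\widehat Q_{0,i}(\varepsilon),\qquad0<\varepsilon\le1 .
\]
The constant function $P$ satisfies $P=\overline\Gamma P+\Gamma*P$. Taking transforms gives
\[
\varepsilon^{-1}P\le\sum_{k\ge0}\widehat\Gamma(\varepsilon)^kZ\le C\sum_i\widehat Q_i(\varepsilon).
\]
If all $n$ solutions tended to zero in mean square, dominated convergence would give $Q_i(t)\to0$. Then $\varepsilon\widehat Q_i(\varepsilon)\to0$, contradicting $P\ne0$.

(b) The adjoint $K^*$ has a nonzero fixed point $H\ge0$, so that $\sum_j\int G_j^{\top}HG_j=H$. Its kernel is invariant under the $G_j(t)$, so $H$ is positive definite. Similarly, the range of a positive semidefinite fixed point of $K$ is invariant, so every nonzero such fixed point is positive definite. Replacing $X$ by $H^{1/2}X$, we may assume that $H=I$. Then $K$ preserves the trace.

We first show that $c(i\omega)\ne0$ for real $\omega\ne0$. Otherwise, by transposition, there is a nonzero complex matrix $Z$ with $Z=\sum_j\int_0^\infty e^{-i\omega t}G_j^{\top}ZG_j\,dt$. Put $\Delta_j(t)=ZG_j(t)-e^{i\omega t}G_j(t)Z$. Expansion gives
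\[
\sum_j\int_0^\infty\Delta_j^*\Delta_j\,dt=\sum_j\int_0^\infty G_j^{\top}Z^*ZG_j\,dt-Z^*Z .
\]
Since $KP=P$, the right-hand side has trace zero against the positive definite matrix $P$. Hence $\Delta_j=0$. It follows that $\ker Z$ is invariant, so $Z$ is invertible. Conjugation by $Z$ multiplies $G_{j_1}(t_1)\cdots G_{j_n}(t_n)$ by $e^{i\omega(t_1+\dots+t_n)}$, so this product has trace zero almost everywhere. Thus all positive powers of $\sum_j\int G_j\otimes G_j$ have trace zero. This matrix is therefore nilpotent, which contradicts $KP=P$.

Now let $\psi$ have compact support, so that $Q_0\in L^1$. Integrating $Q=Q_0+\Gamma*Q$ and taking traces gives
\begin{equation}\label{eq:conservation}
\tr(\overline\Gamma*Q)(t)=\int_0^t\tr Q_0(s)\,ds\le C .
\end{equation}
For small $s$ we have $\tr\overline\Gamma(s)Z\ge\frac12\tr Z$ for all $Z\ge0$. Hence $\int_t^{t+1}\tr Q$ is bounded.

Extend $Q$, $Q_0$, $\Gamma$ and $\overline\Gamma$ by zero, and take convolutions on $\R$. Let $k\ge0$ be smooth and compactly supported, with $k\ge1$ on $[-1,0]$. The function $W=k*Q$ is bounded and Lipschitz, and $W=k*Q_0+\Gamma*W$, where $(k*Q_0)(t)\to0$. Every sequence $t_n\to\infty$ therefore has a subsequence along which $W(t_n+\cdot)$ converges locally uniformly to a bounded function $W_\infty\ge0$ with $W_\infty=\Gamma*W_\infty$.

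Apply the adjugate of $I_{S_d}\delta_0-\Gamma$ in the convolution algebra, and then convolve with a Gaussian. This shows that each entry of $W_\infty$ is annihilated by convolution with an integrable function whose Fourier transform vanishes only at the origin. By Wiener's theorem \cite[Theorem~9.3]{Rudin}, the Fourier transform of a bounded function with this property is supported at the origin. Thus $W_\infty$ is a bounded polynomial, and hence a constant fixed by $K$.

By \eqref{eq:conservation} and Fatou's lemma, $\int_0^\infty\tr\overline\Gamma(s)W_\infty\,ds<\infty$. If $W_\infty\ne0$, it is positive definite, and this contradicts $\mathfrak m=\infty$. Hence $W(t)\to0$, and so $\int_t^{t+1}\tr Q\to0$. Finally, \eqref{eq:rsum}, \eqref{eq:Volterra} and Lemma~\ref{lem:history} give $M(t)\to0$.
\end{proof}

\section{Examples and concluding remarks}
The first example completes the proof of Theorem~\ref{thm:stability}. The other two show effects of unbounded memory.

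\begin{example}[The constant $8/\pi^2$ is optimal]\label{ex:sharp}
Let $d=m=2$ and $\varepsilon,T>0$. Take $\mu=A\delta_0$, where
\[
A=\begin{pmatrix}-\varepsilon&-1/\varepsilon\\ \varepsilon&-\varepsilon\end{pmatrix},\qquad
e^{At}e_1=e^{-\varepsilon t}\begin{pmatrix}\cos t\\ \varepsilon\sin t\end{pmatrix}.
\]
The matrix $A$ is Hurwitz. Choose $\nu_1$ and $\nu_2$ so that
\begin{align*}
Y_1(t)&=\sigma e_1\int_0^{2\pi}X_1(t-T-s)\cos s\,ds,\\
Y_2(t)&=\sigma e_1\int_0^{2\pi}X_1(t-T-s)\sin s\,ds .
\end{align*}
Then $K(e_1e_1^{\top})=\sigma^2J\,e_1e_1^{\top}$, where
\[
J=\int_0^\infty\Bigl|\int_0^{2\pi}e^{is}r_{11}(t-s)\,ds\Bigr|^2dt
\]
does not depend on $T$. For $t\ge2\pi$ the inner integral is $e^{-\varepsilon t}(\pi e^{it}+O(\varepsilon))$, so $J\sim\pi^2/(2\varepsilon)$ as $\varepsilon\to0$. Set $\sigma^2=1/J$. Then $c(0)=0$, so \eqref{eq:noise} fails.

Let $\psi\in\cC$ with $\|\psi\|\le1$. On $[0,T]$ the functions $Y_j$ are deterministic. Since $\int_0^{2\pi}|\cos(s-\phi)|\,ds=4$ for every $\phi$, they satisfy $|Y_1|^2+|Y_2|^2\le16\sigma^2$ there. Therefore
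\[
\xi(T)\le|e^{AT}|^2+\frac{16}J\int_0^\infty e^{-2\varepsilon t}(\cos^2t+\varepsilon^2\sin^2t)\,dt .
\]
The integral is asymptotic to $1/(4\varepsilon)$, so the last term tends to $8/\pi^2$. Choosing $\varepsilon$ small and then $T$ large makes $\xi(T)$ smaller than any prescribed number greater than $8/\pi^2$.
\end{example}

\begin{example}[Histories vanishing at $-\infty$ do not suffice]\label{ex:critical}
Consider the scalar equation
\[
dX(t)=-X(t)\,dt+\sigma\sum_{k\ge1}2^{-k}X(t-4^k)\,dB(t).
\]
Here $G(t)=\sigma\sum_{4^k\le t}2^{-k}e^{-(t-4^k)}$. Choose $\sigma>0$ so that $\varrho=\int_0^\infty G^2=1$. Since $\mathfrak m\ge\frac12\sigma^2\sum_k4^k4^{-k}=\infty$, Theorem~\ref{thm:critical} gives $M(t)\to0$ for every compactly supported history.

If $n\geq1$ is the least index with $4^n>t$, then
\[
\nu((t,\infty))^2=4\sigma^24^{-n}\le8\,\overline\Gamma(t).
\]
Thus $Q_0\le8\|\psi\|^2\,\overline\Gamma$ whenever $\psi(0)=0$. Comparison with the identity $1=\overline\Gamma+\Gamma*1$ gives $Q\le8\|\psi\|^2$ and $M\le4\|\psi\|^2$ for such histories. Subtracting $\psi(0)\max\{1+\theta,0\}$ from a general history shows that $\xi$ is bounded.

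A history in $\cC$ that tends to zero at $-\infty$ is the sum of a compactly supported history and an arbitrarily small one vanishing at zero. Hence $M(t)\to0$ for all such histories. Nevertheless $c(0)=0$, so by Theorem~\ref{thm:stability} convergence fails for some almost periodic history.
\end{example}

\begin{example}[Stability without an exponential rate]
Let $d=m=1$, $\mu=-\delta_0$ and $\nu(ds)=\sigma\alpha(1+s)^{-1-\alpha}ds$, where $\alpha>0$ and $0<\sigma^2<2$. Young's inequality gives $\varrho\le\sigma^2/2<1$, so the equation is mean-square asymptotically stable. By \eqref{eq:tails} and Theorem~\ref{thm:rate}, $\xi(t)$ is comparable to $t^{-2\alpha}$ for large $t$. For $\alpha\le1/2$ it is not even integrable.
\end{example}

\begin{remark}[Scope]
Theorem~\ref{thm:stability} requires only that the measures be finite, but the supplementary results are less complete. The two-sided estimate in Theorem~\ref{thm:rate} assumes a doubling tail. For compactly supported histories, Theorem~\ref{thm:critical} assumes a stable drift and does not decide the case of a reducible kernel with $\varrho=1$ and $\mathfrak m=\infty$. Neutral terms and time-dependent coefficients have not been considered.
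\end{remark}

\end{document}
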